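# Randomised optimisation on non-compact spaces: adaptation, confidence and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search evaluates a function, with noise, at independently drawn points and then recommends a point. Reeve and Kabán asked how to do this when the sampling density may vanish as the function approaches its supremum. We answer their question for Hölder functions of exponent at most one on a separable metric space, under sub-Gaussian noise with a known variance bound. When the density decays at most polynomially in the optimality gap, a nearest neighbour rule attains the minimax expected regret, up to a logarithmic factor, without knowing the smoothness or the density. Its confidence cannot be boosted. In every Euclidean dimension we find the exact exponent of the best regret that an adaptive method can guarantee at each polynomial confidence level. More generally, we characterise the collections of rate and confidence exponents that are simultaneously attainable on all separable metric spaces. We also characterise the attainable exponents for adversarially robust optimisation on geodesic spaces, with necessity for integer design dimension. In that problem, adaptation at the minimax rate fails even in probability.

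## 1. Introduction

Random search is a standard way to tune a learning algorithm [2]. Configurations are drawn independently from a fixed distribution and evaluated in parallel, and one configuration is then recommended on the basis of the noisy scores. The sampling distribution is chosen before the good configurations are known, so they may lie in its tails. The optimiser must then choose between a well explored region that looks good and a poorly explored region that looks better. How far the second can be trusted depends on the smoothness of the objective. An optimiser that must be told this smoothness has replaced one tuning problem by another.

Reeve and Kabán [16] analysed randomised optimisation, and its adversarially robust version, under a measure smoothness condition. That condition forces the function to be flat wherever data are scarce. In [17] they worked instead in the non-compact setting of Gadat, Klein and Marteau [5], and estimated the *value* of the supremum, adaptively and with high probability. Finding a *point* with near maximal value in this setting was singled out as an important open question [16, Section 4].

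We show that such a point can be found at the rate obtained in [17] for the value. However, a method for locating it cannot be both fully adaptive and highly confident. Our main results describe this trade-off exactly, at the level of exponents.

**Contributions:** Suppose that the noise is 1-sub-Gaussian, that the function is $\beta$-Hölder with $\beta\le1$, and that for every $t$ there is a $t$-optimal point whose $d$-dimensional lower density is at least of order $t^s$. Let $r^*=1/(2+d/\beta+s)$.

- On every separable metric space, a rule that knows none of $\beta,s,d$ has expected regret $O((\log n/n)^{r^*})$. If $\beta$ is known, this rate holds with high probability (Theorem 4.1). The exponent is optimal (Proposition 7.1).
- On $\mathbb R^D$, consider methods that attain the exponent $r^*$ in probability for all $\beta$ and $s$. The best regret exponent that they can guarantee with failure probability $o(n^{-\kappa})$ is exactly
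$$\max\Big\{r^*-\kappa,\ \frac{\beta(D+2)}{D+2\beta}\,r^*\Big\}.$$
One rule attains it for all $\beta,s,\kappa$ (Theorem 4.3). So confidence $1-\delta$ costs a factor $1/\delta$, up to a ceiling set by the ambient dimension.
- We give a necessary and sufficient condition for an arbitrary collection of such guarantees to be jointly attainable on all separable metric spaces (Theorem 5.1). The condition does not reduce to pairs: there are arbitrarily large unattainable collections all of whose proper subcollections are attainable.
- For robust optimisation on geodesic spaces we give the corresponding condition, which is necessary on $\mathbb R^d$ when $d$ is an integer (Theorem 6.1). There, a method that is rate optimal for $\beta=1$ and all $s$ has no polynomial rate for any $\beta<1$.

**Related work:** Optimisation from passive samples has been studied mainly for densities bounded away from zero [1, 9, 14, 19]. In particular, Paquier et al. [14] recently obtained the exact minimax rate for Hölder functions on a cube, including the logarithm, using a uniform design. This is the case $s=0$. If only that case is considered, none of the conflicts found here arises.

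Our first rule combines two existing ideas. One is the lower confidence bound over nearest neighbour averages from [17], an instance of the pessimism principle in offline decision making [15]. The other is to randomise the decision over a neighbourhood, as in the smoothed policies of Krishnamurthy et al. [10]. Wang, Krishnamurthy and Slivkins [18] combine smoothing with pessimism. Their guarantees concern the mean reward of a randomised policy, whereas we study the value of the point actually recommended.

With sequential queries, adaptation to smoothness is nearly free for simple regret [6] but not for cumulative regret [13], where Hadiji [7] found the admissible rates. Lee et al. [11] showed that approximation error, complexity and coverage cannot all be balanced in offline linear bandits. Carmon and Hinder [4] found different prices of adaptivity for the mean and the quantiles in convex optimisation with an unknown distance to the optimum. That gap is logarithmic and favours the quantiles; ours is polynomial and favours the mean. The robust problem with noisy evaluations goes back to Bogunovic et al. [3]. We also use Lepski's method [12] and the second moment method for mixtures [8].

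**Outline:** Sections 2 and 3 set out the model and basic facts about nearest neighbours. Section 4 treats adaptive methods, Section 5 gives the general characterisation, and Section 6 treats robust optimisation. All lower bounds are proved in Section 7.

## 2. A statistical model for optimisation on non-compact spaces

Let $(\mathcal X,\rho)$ be a separable metric space with closed balls $B_h(x)$, and let $f:\mathcal X\to[0,1]$. The sample $\mathcal D=\{(X_i,Y_i)\}_{i\in[n]}$ is i.i.d. from a distribution $P$ with marginal $\mu$ and $\mathbb E[Y|X]=f(X)$. A *method* is a sequence of measurable, possibly randomised, maps from samples to points $\hat x\in\mathcal X$. Write $M=\sup f$, and define the regret by $R(x)=M-f(x)$.

Fix $d>0$ throughout. The lower density of $\mu$ is
$$\omega(x)=\inf_{0<h\le1}\mu(B_h(x))/h^d\in[0,1].$$
Below, $\beta\in(0,1]$, $s\ge0$ and $L\ge1$.

**Assumption 2.1 (Noise).** $\mathbb E[e^{t(Y-f(X))}|X]\le e^{t^2/2}$ for all $t\in\mathbb R$.

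**Assumption 2.2 (Smoothness).** $|f(x)-f(z)|\le L\rho(x,z)^\beta$ for all $x,z\in\mathcal X$.

**Assumption 2.3 (Range).** For every $t\in(0,1]$ there is an $x$ with $R(x)\le Lt$ and $\omega(x)\ge t^s/L$.

Let $\mathcal P(\beta,s,L)$ be the class of distributions satisfying all three assumptions. With $\mathcal X$ the support of $\mu$ and $s=1/\tau$, Assumption 2.3 follows from the minimal mass and quantitative range assumptions of [17]. An example given there is the Laplace design on $\mathbb R$ with $f(x)=1/(1+e^{-\tau x})$. Like [17, Theorem 3], we need no margin or tail assumption. Put
$$a=d/\beta,\qquad r^*=r^*(\beta,s)=\frac1{2+a+s}.$$

**Definition 2.1.** A *guarantee* is a quadruple $g=(\beta,s,r,\kappa)$ with $r>0$ and $\kappa\ge0$. A method *meets* $g$ if, for all $L\ge1$ and $\eta>0$,
$$\sup_{P\in\mathcal P(\beta,s,L)}\mathbb P\big(R(\hat x)>n^{-r+\eta}\big)=o(n^{-\kappa}).$$
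A method is *adaptive* if it meets $(\beta,s,r^*(\beta,s),0)$ for all $\beta\in(0,1]$ and $s\ge0$.

The quantities belonging to a guarantee $g_j$ are written $\beta_j,s_j,r_j,\kappa_j,a_j,r_j^*$.

## 3. Nearest neighbour averages

For $i,k\in[n]$, let $S_k(i)$ index the $k$ sample points nearest to $X_i$. We place $i$ first and break other ties by index, so these sets increase with $k$. Define
$$\rho_k(i)=\max_{j\in S_k(i)}\rho(X_i,X_j),\qquad \hat f_k(i)=\frac1k\sum_{j\in S_k(i)}Y_j,\qquad \bar R_k(i)=\frac1k\sum_{j\in S_k(i)}R(X_j).$$
Since $f$ takes values in $[0,1]$, Assumption 2.2 gives
$$R(X_j)\le \bar R_k(i)+2L\,(\rho_k(i)\wedge1)^\beta\qquad\text{for all }j\in S_k(i).\tag{3.1}$$

Take $\ell$ with $8\log(2n)\le\ell\le n$ and put $e_k=\sqrt{2\ell/k}$. Let $\mathcal E$ be the event that
$$|\hat f_k(i)-M+\bar R_k(i)|\le e_k\qquad\text{for all }i,k\in[n].$$
Conditioning on the design and using Assumption 2.1 gives $\mathbb P(\mathcal E^c)\le2n^2e^{-\ell}$. Finally, let
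$$\Delta=1\wedge\inf_{x\in\mathcal X}\Big\{R(x)+\Big(\frac{\ell}{n\,\omega(x)}\Big)^{1/(2+a)}\Big\}.$$
Up to constants, this is the error bound for estimating $M$ in [17, Theorem 3]. Taking $t=(\ell/n)^{r^*}$ in Assumption 2.3 shows that
$$\Delta\le2L(\ell/n)^{r^*}\qquad\text{on }\mathcal P(\beta,s,L).\tag{3.2}$$

**Lemma 3.1.** *Suppose Assumption 2.2 holds and $\omega(x)\ge w>0$. Put $h_k=(8(k\vee\ell)/(nw))^{1/d}$ and let $X_i$ be a sample point nearest to $x$. With probability at least $1-ne^{-\ell}$, for all $k\in[n]$ with $h_k\le1$, the ball $B_{h_k}(x)$ contains at least $k$ sample points and*
$$\rho(x,X_i)\le h_k,\qquad \rho_k(i)\le2h_k,\qquad \bar R_k(i)\le R(x)+3Lh_k^\beta .$$

**Lemma 3.2.** *Suppose Assumption 2.2 holds. There is a constant $C=C(\beta,d,L)$ such that, with probability at least $1-ne^{-\ell}$, some pair $(i,k)$ satisfies*
$$\bar R_k(i)+e_k+(\rho_k(i)\wedge1)^\beta\le C\Delta .$$

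The proofs are standard and appear in Appendix A.

## 4. Adaptive optimisation with k-NN

An average of $f$ never exceeds $M$, so a neighbourhood can be certified as good on average without knowing the smoothness. Its centre may still be bad, but a random member is good in expectation. Fix $b\in(0,1]$ and let
$$(I,K)\in\operatorname*{argmax}_{i,k\in[n]}\big\{\hat f_k(i)-2e_k-(\rho_k(i)\wedge1)^b\big\}.\tag{4.1}$$
Return $\hat x=X_J$, with $J$ uniform on $S_K(I)$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold with $\beta\le b$. There is a constant $C=C(\beta,d,L)$ such that, with probability at least $1-e^{-\ell/2}$,*
$$\mathbb E[R(\hat x)\,|\,\mathcal D]\le C\Delta\qquad\text{and}\qquad R(\hat x)\le C\Delta^{\beta/b}.$$

By (3.2), this answers the question of [16] in two ways. With $b=1$ and $\ell=8\log(2n)$ there is nothing to tune, and on every class $\mathcal P(\beta,s,L)$,
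$$\mathbb E R(\hat x)=O\big((\log n/n)^{r^*}\big).$$
With $b=\beta$ and $\ell=8\log(2n/\delta)$, the regret is $O((\log(n/\delta)/n)^{r^*})$ with probability at least $1-\delta$. This second choice uses $\beta$, but not $s$, $d$ or $L$.

*Proof.* The event $\mathcal E$ and the event of Lemma 3.2 hold together with probability at least $1-3n^2e^{-\ell}\ge1-e^{-\ell/2}$. On these events, the pair from Lemma 3.2 has score at least $M-3C\Delta$ in (4.1). The score of $(I,K)$ is at most $M-\bar R_K(I)-e_K-(\rho_K(I)\wedge1)^b$. Hence
$$\bar R_K(I)+e_K+(\rho_K(I)\wedge1)^b\le3C\Delta.\tag{4.2}$$
The first claim follows because $\mathbb E[R(\hat x)|\mathcal D]=\bar R_K(I)$. The second follows from (3.1). ∎

In $\mathbb R^D$ the tail can be improved by screening the neighbourhood before drawing from it. Take $b=1$ and $q=\lceil\log_2n\rceil+1$. Repeatedly bisect the cube of side $2\rho_K(I)$ centred at $X_I$. This gives nested partitions into at most $2^{lD}$ cells, for $0\le l<q$. For $j\in S_K(I)$, let $T_l(j)$ be the set of indices in $S_K(I)$ whose points share a level-$l$ cell with $X_j$.

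Call $j$ *sparse* if $|T_l(j)|<K2^{-lD}/(4q)$ for some $l$. At most $K/4$ indices are sparse. Among the others, retain the $\lceil K/2\rceil$ with the largest values of
$$v(j)=\min_{0\le l<q}\Big\{\frac1{|T_l(j)|}\sum_{i\in T_l(j)}Y_i+e_{|T_l(j)|}\Big\}.$$
The *screened rule* returns a retained point chosen uniformly at random. Put
$$\theta=\frac{2+D}{2+D/\beta}=\frac{\beta(D+2)}{D+2\beta}.$$

**Theorem 4.2.** *Suppose $\mathcal X=\mathbb R^D$ and Assumptions 2.1 and 2.2 hold. There is a constant $C=C(\beta,d,L,D)$ such that, with probability at least $1-e^{-\ell/2}$, the screened rule satisfies*
$$\mathbb E[R(\hat x)\,|\,\mathcal D]\le C\Delta\qquad\text{and}\qquad R(\hat x)\le C\sqrt{\log n}\;\Delta^{\theta}.$$

*Proof.* Over all possible values of $(I,K,j,l)$ there are at most $n^4$ sets $T_l(j)$, each determined by the design. So, with probability at least $1-5n^4e^{-\ell}\ge1-e^{-\ell/2}$, inequality (4.2) holds and the mean noise on every such set $T$ is at most $e_{|T|}$ in absolute value. We work on this event and write $\bar R=\bar R_K(I)$. At least half of $S_K(I)$ is retained, so $\mathbb E[R(\hat x)|\mathcal D]\le2\bar R$.

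Call $j$ *heavy* if the mean regret on some $T_l(j)$ exceeds $4\bar R$. The maximal cells with this property are disjoint, so at most $K/4$ indices are heavy. At least $K/2$ indices are therefore neither sparse nor heavy, and these have $v(j)\ge M-4\bar R$. Hence every retained $j$ has $v(j)\ge M-4\bar R$. For such a $j$ and every $l$, the mean regret on $T_l(j)$ is at most
$$4\bar R+2e_{|T_l(j)|}\le4\bar R+4\sqrt q\,2^{lD/2}e_K.$$

We may assume that the right side of (4.2) is below one, as otherwise the claim is trivial. The diameter of a level-$l$ cell is then $O(\Delta2^{-l})$, and so
$$R(X_j)\le C\sqrt q\,\big\{\Delta2^{lD/2}+(\Delta2^{-l})^\beta\big\}.$$
Choose $2^l$ within a factor two of $\Delta^{-2(1-\beta)/(D+2\beta)}$. This number lies in $[1,n]$ because $\Delta\ge n^{-1/2}$. Both terms in braces are then $O(\Delta^\theta)$. ∎

By Markov's inequality, the screened rule has regret at most about $\min\{\Delta/\delta,\Delta^\theta\}$ with probability $1-\delta$. Our first main result shows that neither term can be improved.

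**Theorem 4.3.** *Let $\mathcal X=\mathbb R^D$, for any $D\ge1$, and put $r^\dagger=\max\{r^*-\kappa,\theta r^*\}$.*

*(a) The screened rule with $\ell=\log^2n$ is adaptive and meets $(\beta,s,r^\dagger,\kappa)$ for all $\beta\in(0,1]$, $s\ge0$ and $\kappa\ge0$.*

*(b) For each such $\beta,s,\kappa$, no adaptive method meets $(\beta,s,r,\kappa)$ with $r>r^\dagger$.*

Part (a) follows from Theorem 4.2, (3.2) and Markov's inequality. Part (b) is proved in Section 7.

If $\beta<1$ and $\kappa>0$, then $r^\dagger<r^*$. So the adaptive high probability bound of [17, Theorem 3] has no analogue for locating the maximum, even on the real line and even if $\delta$ is given in advance. As $D\to\infty$ we have $\theta\downarrow\beta$. Hence the unscreened rule with $b=1$ and $\ell=\log^2 n$ has the best tail exponent that an adaptive method can guarantee on all separable metric spaces.

## 5. Simultaneous guarantees with k-NN

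A user may prefer to give up the minimax rate on some classes in return for higher confidence on others. The next theorem describes every such compromise. Call a set $\mathcal G$ of guarantees, finite or infinite, *attainable* if on every separable metric space there is one method that meets all its members.

**Theorem 5.1.** *A set $\mathcal G$ is attainable if and only if the following two conditions hold.*

*(i) Every $g\in\mathcal G$ has $r\le r^*$.*

*(ii) For every $g_0\in\mathcal G$ there is a $u\in[0,r_0]$ such that each $g\in\mathcal G$ with $r^*<r_0$ satisfies at least one of*
$$ar+2\max\{u,r\}\le1-s_0r_0,\tag{S}$$
$$r+\kappa\le\min\{u,r^*\}.\tag{A}$$

*If (i) or (ii) fails, then for all sufficiently large $D$ no method on $\mathbb R^D$ meets all members of $\mathcal G$.*

The guarantee $g_0$ obliges the method to visit a peak where the local sample size is only $n^{1-s_0r_0}$. There it must choose a number $n^{2u}$ of neighbours over which to randomise. Condition (S) says that this neighbourhood is *small* enough for all its points to be good under $g$. Condition (A) says that its *average* is known well enough for Markov's inequality to deliver $g$. A single neighbourhood must serve all the competing guarantees.

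**Corollary 5.1.** *A set of triples $(\beta,s,r)$ is attainable simultaneously for every $\kappa$ if and only if each triple has $r\le r^*$ and every pair satisfies*
$$r_0\le r_1^*\qquad\text{or}\qquad(2+a_1)r_1+s_0r_0\le1 .$$

Indeed, (A) fails for large $\kappa$, and $u=0$ is the best choice for (S). In particular, when $s>0$ is known, the minimax rates for two different values of $\beta$ are not jointly attainable at every confidence level.

At general confidence levels, the condition cannot be checked on subsets of any bounded size.

**Corollary 5.2.** *For every $m\ge2$ there is an unattainable set of $m+1$ guarantees all of whose proper subsets are attainable.*

The construction is in Appendix B. We now describe the method that proves sufficiency in Theorem 5.1.

Here and in Section 6, let $\ell=\log^2n$ and $\Lambda=\exp(\sqrt{\log n})$. Thus $\Lambda=n^{o(1)}$, and $\Lambda$ eventually exceeds every fixed power of $\ell$. An event has *overwhelming probability* if it fails with probability $o(n^{-\kappa})$ for every $\kappa$, uniformly over the class considered.

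Let $\hat M=\max_{i,k}\{\hat f_k(i)-e_k\}$, which is essentially the estimator of [17]. On $\mathcal P(\beta,s,L)$, the event $\mathcal E$, Lemma 3.2 and (3.2) give, with overwhelming probability,
$$0\le M-\hat M\le C(\ell/n)^{r^*}.\tag{5.1}$$
Call $i$ *$K$-credible* if $\hat f_k(i)\ge\hat M-\Lambda/\sqrt k$ for all $k\le K$. Define
$$V_K=\min_{i\ K\text{-credible}}\ \max_{k\le K}\ \rho_k(i)^d/k,$$
with $\min\emptyset=\infty$. A minimiser is a credible point of greatest empirical density. Put $K(g)=\lfloor n^{2r}\rfloor$, and call $g$ *plausible* if $V_{K(g)}\le\Lambda K(g)^{s/2}/n$. The method has three steps.

1. Choose a plausible $g_0\in\mathcal G$ for which $K=K(g_0)$ is largest. If there is none, return $X_1$.
2. Let $I$ be a $K$-credible index attaining $V_K$.
3. Take the $u$ that (ii) assigns to $g_0$ and put $k=\lfloor n^{2u}\rfloor\le K$. Return $X_J$ with $J$ uniform on $S_k(I)$.

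If $\mathcal G$ is infinite, step 1 can still be carried out measurably. For each value of $K(g)$, list countably many guarantees whose values of $s$ are cofinal, and take the first plausible one.

**Lemma 5.1.** *On $\mathcal P(\beta,s,L)$, with overwhelming probability, $V_K\le\Lambda K^{s/2}/n$ for all integers $1\le K\le n^{2r^*}$.*

*Proof.* Fix $K$. Take $x$ from Assumption 2.3 with $t=K^{-1/2}$, and apply Lemma 3.1 with $w=t^s/L$. For $k\le K$,
$$h_k^d\le8L\ell\,kK^{s/2}/n\le8L\ell\,n^{-ar^*},$$
which is at most one for large $n$. Since $t$ and $n^{-r^*}$ are both at most $k^{-1/2}$, the sample point $X_i$ nearest to $x$ has $\bar R_k(i)\le C\ell^{1/a}/\sqrt k$ for all $k\le K$. On $\mathcal E$ we have $\hat M\le M$, so $i$ is $K$-credible for large $n$. Also, for large $n$,
$$\rho_k(i)^d/k\le2^dh_k^d/k\le\Lambda K^{s/2}/n.$$
A union bound over $K$ finishes the proof. ∎

*Proof of Theorem 5.1 (sufficiency).* Fix $g\in\mathcal G$ and $P\in\mathcal P(\beta,s,L)$. Assume $\mathcal E$, (5.1) and the event of Lemma 5.1. Write $\lesssim$ for an inequality up to a factor $n^{o(1)}$ depending only on $n,\beta,s,L,d$.

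By (i), $g$ is plausible, so $K\ge K(g)$. Credibility gives
$$\bar R_{k'}(I)\lesssim n^{-r^*}+(k')^{-1/2}\qquad\text{for all }k'\le K.\tag{5.2}$$
By (ii), at least one of three cases occurs.

*Case 1: $r^*\ge r_0$.* Put $k'=K\le n^{2r^*}$. By Lemma 5.1,
$$\rho_{k'}(I)^d\le KV_K\le\Lambda n^{(2+s)r^*-1}\le\Lambda n^{-ar}.$$

*Case 2: (S) holds.* Put $k'=\max\{k,K(g)\}\le K$. Since $g_0$ is plausible,
$$\rho_{k'}(I)^d\le k'V_K\le\Lambda n^{2\max\{u,r\}+s_0r_0-1}\le\Lambda n^{-ar}.$$

In both cases $k'\ge n^{2r}/2$ and $J\in S_{k'}(I)$. So (3.1) and (5.2) give $R(\hat x)\lesssim n^{-r}$.

*Case 3: (A) holds.* By (5.2), $\mathbb E[R(\hat x)|\mathcal D]=\bar R_k(I)\lesssim n^{-r-\kappa}$. Markov's inequality gives $\mathbb P(R(\hat x)>n^{-r+\eta}|\mathcal D)\lesssim n^{-\kappa-\eta}$.

The assumed events have overwhelming probability, so the method meets $g$. ∎

## 6. Robust optimisation with unknown smoothness

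Fix $\varepsilon>0$. Following [3, 16], put $f^\varepsilon(x)=\inf_{B_\varepsilon(x)}f$ and $R^\varepsilon(x)=\sup f^\varepsilon-f^\varepsilon(x)$. As in [16], we take $\mathcal X$ to be *geodesic*, meaning that any two points are joined by a path whose length is their distance. The range assumption must now cover the whole perturbation ball.

**Assumption 6.1 (Robust range).** For every $t\in(0,1]$ there is an $x$ with $R^\varepsilon(x)\le Lt$ and $\omega\ge t^s/L$ throughout $B_\varepsilon(x)$.

A method meets $g$ *robustly* if Definition 2.1 holds with $R^\varepsilon$ in place of $R$ and Assumption 6.1 in place of Assumption 2.3.

**Theorem 6.1.** *Suppose that*
$$(2+a_1)\min\{r_0,r_1\}+s_0r_0\le1\qquad\text{for all }g_0,g_1\in\mathcal G,\tag{6.1}$$
*including $g_0=g_1$. Then on every separable geodesic space one method meets all members of $\mathcal G$ robustly. If $d$ is an integer and (6.1) fails, then no method on $\mathbb R^d$ does so.*

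On $\mathbb R^d$, the case $g_0=g_1$ shows that the minimax exponent is still $r^*$. The confidence exponents do not appear, because a single narrow dip in $f$ spoils every point within distance $\varepsilon$ of it, and local randomisation gives no protection.

The consequences for adaptation are severe. Take $\beta_0=1$, $r_0=r_0^*$ and any $g_1$ with $\beta_1<1$. For large $s_0$ we have $r_0<r_1$, and the left side of (6.1) is $(2+a_1+s_0)r_0^*>1$. Thus a method that is robustly rate optimal on all Lipschitz classes meets no guarantee with $\beta<1$ robustly.

The method for Theorem 6.1 uses a fixed countable dense set $\mathcal Z\subset\mathcal X$. For $z\in\mathcal Z$, let $j_k(z)$ minimise $\rho(z,X_j)+\rho_k(j)$ over $j$, and call the minimum $d_k(z)$. With $\mathcal Z_i=\{z\in\mathcal Z:\rho(z,X_i)<\varepsilon\}$, define
$$U_k(i)=\inf_{z\in\mathcal Z_i}\hat f_k(j_k(z)),\qquad H_k(i)=1\wedge\sup_{z\in\mathcal Z_i}d_k(z),\qquad N_i=n\wedge\min_{k\in[n]}\frac k{H_k(i)^d}.$$
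The number $N_i\in[1,n]$ is an effective sample size for the ball around $X_i$. Following Lepski's method, intersect the intervals $[U_k(i)-2e_k,U_k(i)+2e_k]$ for $k=1,\dots,n$ in turn, for as long as the intersection is non-empty. Let $W_i$ be the least point of the last non-empty intersection. Put
$$\operatorname{pen}(N)=\inf\big(\{1\}\cup\{n^{-r_0}:g_0\in\mathcal G,\ n^{1-s_0r_0}\le\Lambda N\}\big),$$
and return a sample point maximising $W_i-\Lambda\operatorname{pen}(N_i)$.

**Lemma 6.1.** *Let $\mathcal X$ be geodesic. Suppose (6.1) holds, $g\in\mathcal G$, and Assumption 2.2 holds with the exponent of $g$. For large $n$, on $\mathcal E$,*
$$|W_i-f^\varepsilon(X_i)|\le\Lambda\operatorname{pen}(N_i)+\Lambda n^{-r}\qquad\text{for all }i.$$

*Proof.* Every point used in $\hat f_k(j_k(z))$ is within $d_k(z)$ of $z$. Since the space is geodesic, $\mathcal Z_i$ is dense in $B_\varepsilon(X_i)$. Therefore
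$$|U_k(i)-f^\varepsilon(X_i)|\le e_k+LH_k(i)^\beta\le e_k+L(k/N_i)^{1/a}.$$
For $k\le k^\circ=\lfloor N_i^{2/(2+a)}\rfloor$ and large $n$, this is at most $e_k+L/\sqrt k\le2e_k$. So the first $k^\circ$ intervals all contain $f^\varepsilon(X_i)$, and
$$|W_i-f^\varepsilon(X_i)|\le4e_{k^\circ}\le8\sqrt\ell\,N_i^{-1/(2+a)}.$$

If $n^{1-s_0r_0}\le\Lambda N_i$, then (6.1) gives $N_i^{-1/(2+a)}\le\sqrt\Lambda\max\{n^{-r_0},n^{-r}\}$. Also $N_i\ge1$. Taking the infimum over $g_0$ yields
$$N_i^{-1/(2+a)}\le\sqrt\Lambda\max\{\operatorname{pen}(N_i),n^{-r}\}.$$
Finally, $8\sqrt\ell\le\sqrt\Lambda$ for large $n$. ∎

*Proof of Theorem 6.1 (sufficiency).* Fix $g\in\mathcal G$ and a distribution in its robust class. By Lemma 6.1 and the definition of $\hat x$, on $\mathcal E$ every $i$ satisfies
$$R^\varepsilon(\hat x)\le R^\varepsilon(X_i)+2\Lambda\operatorname{pen}(N_i)+2\Lambda n^{-r}.\tag{6.2}$$
Take $x$ from Assumption 6.1 with $t=n^{-r}$. Let $w=t^s/L$, and let $h_k$ and $X_i$ be as in Lemma 3.1, whose event we assume. By (6.1), $nw\ge n^{(2+a)r}/L$, so $h_1^\beta\le n^{-r}$ for large $n$. Moving along a geodesic towards $x$ shows that every point of $B_\varepsilon(X_i)$ is within $h_1$ of a point of $B_\varepsilon(x)$. Hence $R^\varepsilon(X_i)\le2Ln^{-r}$.

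For each $k$ with $h_k\le1$, fix a maximal subset of $B_\varepsilon(x)$ whose pairwise distances exceed $2h_k$. The balls of radius $h_k$ around its points are disjoint, so it has at most $1/(wh_k^d)\le n$ points. By Lemma 3.1, with overwhelming probability each of these balls contains at least $k$ sample points, simultaneously for all such $k$.

Every $z\in\mathcal Z_i$ is then within $h_1+3h_k$ of some $X_j$ with $\rho_k(j)\le2h_k$. Thus $H_k(i)\le6h_k$, and this is trivially true when $h_k>1$. For large $n$ it follows that
$$N_i\ge nw/(8\cdot6^d\ell)\ge n^{1-sr}/\Lambda,$$
so $\operatorname{pen}(N_i)\le n^{-r}$. Now (6.2) gives $R^\varepsilon(\hat x)\le(2L+4\Lambda)n^{-r}$ with overwhelming probability. ∎

## 7. Lower bounds

All the constructions use Bernoulli responses, which satisfy Assumption 2.1. Distributions that we compare always share their marginal $\mu$, so the bounds hold even when $\mu$ is known.

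Let $\mathbb P_f$ be the law of the sample together with the method's internal randomness. For $f,f',f''$ with values in $[1/3,2/3]$, direct calculation gives
$$\mathbb E_f\Big[\frac{d\mathbb P_{f'}}{d\mathbb P_f}\frac{d\mathbb P_{f''}}{d\mathbb P_f}\Big]=\Big(1+\int\frac{(f'-f)(f''-f)}{f(1-f)}\,d\mu\Big)^n.\tag{7.1}$$
By the Cauchy–Schwarz inequality, every event $E$ therefore satisfies
$$\mathbb P_{f'}(E)^2\le\mathbb P_f(E)\exp\Big(5n\int(f'-f)^2d\mu\Big).\tag{7.2}$$

**The design.** Let $\pi$ be the probability measure on the unit ball of $\mathbb R^D$ with density proportional to $|x|^{d-D}$, so that $\pi(B_h(0))=h^d$ for $h\le1$. Put $x_j=(3j,0,\dots,0)$ for $j=-1,0,\dots,m$. Given $w_0,\dots,w_m\in(0,1]$, let $\mu$ be a mixture of the translates of $\pi$ to these points. It has weight $w_j/(2m+2)$ at $x_j$ for $j\ge0$, and the remaining weight at $x_{-1}$.

We use the following membership test. Suppose $f$ is $\beta$-Hölder with constant 4 and $f(x_{-1})=1/2$. Suppose also that $f$ attains its maximum $1/2+H$ at a point $x_j$ with $w_j\ge H^s$. Then the distribution belongs to $\mathcal P(\beta,s,2m+4)$. Indeed, in Assumption 2.3 we may take $x_{-1}$ when $t\ge H$ and $x_j$ when $t<H$.

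For $H\le1$, define the peak $\varphi_{x,H,\beta}(y)=(H-|y-x|^\beta)_+$. It is $\beta'$-Hölder with constant one for every $\beta'\le\beta$, and
$$\int\varphi_{x_j,H,\beta}^2\,d\mu\le w_jH^{2+a}.\tag{7.3}$$

**Proposition 7.1.** *On $\mathbb R^D$, for every method and all large $n$, some $P\in\mathcal P(\beta,s,6)$ has $\mathbb P(R(\hat x)\ge n^{-r^*})\ge e^{-5}/4$.*

*Proof.* Take $m=1$, $H=n^{-r^*}$ and $w_0=w_1=H^s$. When $f\equiv1/2$, there is a $j\in\{0,1\}$ such that $\hat x\notin B_1(x_j)$ with probability at least $1/2$. By (7.2) and (7.3), this event has probability at least $e^{-5}/4$ under $f=1/2+\varphi_{x_j,H,\beta}$. On this event the regret is $H$. ∎

Say that a method meets $g$ *strictly* if it meets $(\beta,s,r',\kappa)$ for some $r'>r$. In that case $\mathbb P(R(\hat x)\ge n^{-r})=o(n^{-\kappa})$ uniformly over $\mathcal P(\beta,s,L)$.

**The reference distribution.** Let $g_0,\dots,g_m$ be guarantees with
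$$\beta_j\le\beta_0\quad\text{and}\quad r_j^*<r_0\qquad(1\le j\le m).\tag{7.4}$$
Take $w_0=n^{-s_0r_0}$, and $w_j=n^{-s_jr_j^*}$ for $j\ge1$. Put
$$f_0=\tfrac12+\varphi_{0,n^{-r_0},\beta_0},\qquad \mathbb Q=\mathbb P_{f_0},\qquad h_0=n^{-r_0/\beta_0},\qquad \nu=1-s_0r_0 .$$
By the membership test, a method that meets $g_0$ strictly must find the peak:
$$\mathbb Q(|\hat x|<h_0)\to1.\tag{7.5}$$

We will show that each of the other guarantees forbids part of this peak. The idea is to cut random holes in it, and to hide a higher peak at $x_j$ so that the range assumption of $g_j$ holds.

In the next two lemmas, $g=g_j$ for one $j\ge1$, and the method meets $g$ strictly. Write
$$t=n^{-r},\qquad\xi=t^{1/\beta},\qquad p=n^{-\kappa}$$
for the depth, width and frequency of the holes.

**Lemma 7.1.** *For each $n$, let $\{A_z\}$ be a family of polynomially many non-empty closed sets whose open $\xi$-neighbourhoods $A_z^\xi$ are disjoint and lie in $B_1(0)$. Put $\alpha_z=nt^2\mu(A_z^\xi)$. Suppose that $\max_z\alpha_z=O(n^{-\gamma})$ for some $\gamma>0$, and that either*

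*(a) $p^2\sum_z\alpha_z\to0$, or*

*(b) $r+\kappa>r^*$ and $\sum_z\alpha_z^2\to0$.*

*Then $\mathbb Q(\hat x\in\bigcup_zA_z)\to0$.*

*Proof.* Put $H=n^{-r^*}$ and $f_1=f_0+\varphi_{x_j,H,\beta}$. By (7.2) and (7.3), it suffices to prove the conclusion under $\mathbb P_{f_1}$.

Let $\psi_z=(t-\operatorname{dist}(\cdot,A_z)^\beta)_+$, and let the $\sigma_z$ be independent Bernoulli$(p)$ variables. Put $c=0$ in case (a) and $c=p$ in case (b). Define
$$f_\sigma=f_1+\sum_z(c-\sigma_z)\psi_z .$$
The $\psi_z$ are non-zero on disjoint sets, so $f_\sigma$ is $\beta$-Hölder with constant 4. For large $n$ it takes values in $[1/3,2/3]$. Also $n^{-r_0}+ct\le H$ for large $n$, by (7.4) and, in case (b), by $r+\kappa>r^*$. Hence $f_\sigma$ attains its maximum $1/2+H$ at $x_j$, and the membership test applies. The regret is at least $t$ on each $A_z$ with $\sigma_z=1$. Since the method meets $g$ strictly,
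$$\mathbb E_\sigma\,\mathbb P_{f_\sigma}\big(\hat x\in A_z\text{ for some $z$ with }\sigma_z=1\big)=o(p).\tag{7.6}$$

*The holes cannot be detected.* Let $\bar{\mathbb P}=\mathbb E_\sigma\mathbb P_{f_\sigma}$, and let $\sigma'$ be an independent copy of $\sigma$. By (7.1),
$$1+\chi^2(\bar{\mathbb P},\mathbb P_{f_1})\le\prod_z\mathbb E\exp\{q_z(c-\sigma_z)(c-\sigma_z')\},\qquad q_z=n\int\frac{\psi_z^2}{f_1(1-f_1)}\,d\mu\le5\alpha_z .$$
In case (a), each factor is $1+p^2(e^{q_z}-1)\le e^{2p^2q_z}$ for large $n$. In case (b), the variable $(c-\sigma_z)(c-\sigma'_z)$ is centred and bounded by one, so each factor is at most $e^{q_z^2/2}$. In either case $\chi^2\to0$, so the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_{f_1}$ tends to zero.

*No individual hole can be ruled out.* Let $\Gamma_z$ be the likelihood ratio of $\sigma_z=1$ against $\sigma_z=0$. It depends only on the observations in $A_z^\xi$. The posterior probability of $\sigma_z=1$ is
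$$\frac{p\Gamma_z}{p\Gamma_z+1-p}\ge p\min\{\Gamma_z,1\}.$$

Under $\mathbb P_{f_1}$, the variable $\log\Gamma_z$ is a sum of $n$ i.i.d. terms. Each term is bounded by $3t$ in absolute value and vanishes unless $X_i\in A_z^\xi$. Its conditional mean given $X_i$ is a difference of two Bernoulli Kullback–Leibler divergences, each $O(t^2)$. So $\log\Gamma_z$ has mean and variance $O(\alpha_z)$. For large $n$, Bernstein's inequality gives
$$\mathbb P_{f_1}(\log\Gamma_z<-1)\le\exp\{-c'/(\alpha_z+t)\},$$
where $c'>0$ is an absolute constant. By a union bound, $\min_z\Gamma_z\ge1/e$ with $\mathbb P_{f_1}$-probability tending to one.

Conditioning on the sample and the internal randomness, we find that the left side of (7.6) is at least
$$\frac pe\,\bar{\mathbb P}\Big(\hat x\in\bigcup_zA_z,\ \min_z\Gamma_z\ge1/e\Big)\ge\frac pe\Big\{\mathbb P_{f_1}\Big(\hat x\in\bigcup_zA_z\Big)-o(1)\Big\}.$$
Dividing by $p$ proves the lemma. ∎

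**Lemma 7.2.** *Let $h,h_-,h_+$ be radii tending to zero, with $h_-\le h_+$, and let $\gamma>0$.*

*(I) If $h\ge\xi$ and $n^\nu h^dt^2\le n^{-\gamma}$, then $\mathbb Q(|\hat x|\le h)\to0$.*

*(II) Suppose $\xi/h_-\to0$ and*
$$\alpha:=n^\nu t^2\xi^D\max\{h_-^{d-D},h_+^{d-D}\}\le n^{-\gamma}.$$
*Suppose also that either (a) $p^2t^2n^\nu h_+^d\to0$, or (b) $r+\kappa>r^*$ and $\alpha t^2n^\nu h_+^d\to0$. Then $\mathbb Q(h_-\le|\hat x|\le h_+)\to0$.*

*Proof.* For (I), apply Lemma 7.1(a) to the single set $B_h(0)$, for which $\alpha_z\le n^\nu(2h)^dt^2$.

For (II), cover the annulus by the closed grid cubes of side $\xi$ that meet it. Split them into $3^D$ families according to their grid coordinates modulo 3. Within a family the open $\xi$-neighbourhoods are disjoint, and for large $n$ they lie in $\{h_-/2\le|x|\le2h_+\}$. The form of $\pi$ gives $\alpha_z=O(\alpha)$ and $\sum_z\alpha_z=O(t^2n^\nu h_+^d)$. Apply Lemma 7.1 to each family. ∎

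*Proof of Theorem 4.3(b).* Suppose an adaptive method meets $(\beta,s,r',\kappa)$ with $r'>r^\dagger$. Proposition 7.1 gives $r'\le r^*$. Hence $\theta<1$, and so $\beta<1$.

Fix $r\in(r^\dagger,r')$. Since $r^*<r^*(1,0)$, for small $\gamma>0$ there is an $s_0\ge0$ with $r^*(1,s_0)=r^*+2\gamma$. The method strictly meets each of
$$g_0=(1,s_0,r^*+\gamma,0),\qquad g_1=(\beta,s,r^*-\gamma,0),\qquad g_2=(\beta,s,r,\kappa),$$
and these satisfy (7.4). We have $h_0=n^{-r^*-\gamma}$ and
$$\nu=(2+d)(r^*+2\gamma)+s_0\gamma=(2+d)r^*+O(\gamma).$$
Define $h$ by $n^\nu h^d=n^{2r^*-3\gamma}$. Then $h\le h_0$ and $h=n^{-r^*+O(\gamma)}$.

Since $\beta<1$, for small $\gamma$ the hole width $n^{-(r^*-\gamma)/\beta}$ of $g_1$ is at most $h$. Lemma 7.2(I), applied to $g_1$, gives $\mathbb Q(|\hat x|\le h)\to0$.

Now apply Lemma 7.2(II) to $g_2$, with $h_-=h$ and $h_+=h_0$. Since $r>\theta r^*>\beta r^*$, we have $\xi/h\to0$ for small $\gamma$. Moreover,
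$$\alpha=n^{(2+D)r^*-(2+D/\beta)r+O(\gamma)},\qquad p^2t^2n^\nu h_0^d=n^{2(r^*-\kappa-r)+O(\gamma)}.$$
Because $r>r^\dagger$, both exponents are negative for small $\gamma$. Thus $\mathbb Q(h\le|\hat x|\le h_0)\to0$. The two limits contradict (7.5). ∎

*Proof of Theorem 5.1 (necessity).* Condition (i) is necessary by Proposition 7.1. Suppose (i) holds and (ii) fails at $g_0$.

For each $g\in\mathcal G$ with $r^*<r_0$, the values of $u$ that violate both (S) and (A) form an open set. These sets cover $[0,r_0]$. Choose $g_1,\dots,g_m$ giving a finite subcover, each set of which meets $[0,r_0]$. The failure of (S) at a point of $[0,r_0]$, together with (i), gives
$$(2+a_j)r_0>\nu\ge(2+a_0)r_0.$$
Hence $\beta_j<\beta_0$, and (7.4) holds. Define
$$\Phi(u)=\max_{1\le j\le m}\min\big\{a_jr_j+2\max\{u,r_j\}-\nu,\ \ r_j+\kappa_j-\min\{u,r_j^*\}\big\}.$$
This function is continuous and positive on $[0,r_0]$. Also $\Phi(u)\ge\Phi(0)$ for $u<0$, including $u=-\infty$, and $\Phi(u)\ge\Phi(r_0)$ for $u>r_0$. So $\inf\Phi>0$.

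Decrease each of $r_0,\dots,r_m$ slightly, updating $\nu$, so that (7.4) and $\inf\Phi>0$ still hold. A method that meets the original guarantees meets the new ones strictly. Choose $\gamma>0$ with $2\gamma\le\inf\Phi$ and $\gamma<\min_{j\ge1}a_jr_j$, and take any $D\ge d+2d/\gamma$. Suppose that such a method exists on $\mathbb R^D$.

Define $u(x)$ by $n^\nu|x|^d=n^{2u(x)}$, and put $\lambda_j=n^{\gamma/d-r_j/\beta_j}$, which tends to zero. Consider the following sets.

1. The ball $\{|x|\le\lambda_j\}$, for each $j$ with $(2+a_j)r_j\ge\nu+2\gamma$.
2. The annulus $\{\lambda_j\le|x|\le h_0,\ u(x)\le r_j+\kappa_j-2\gamma\}$, for each $j$.
3. The annulus $\{\lambda_j\le|x|\le h_0\}$, for each $j$ with $r_j+\kappa_j>r_j^*$.

These sets cover $B_{h_0}(0)$. To see this, take $x$ in that ball and let $j$ attain the maximum in $\Phi(u(x))$. If $|x|\le\lambda_j$, then $a_jr_j+2u(x)\le\nu+\gamma$. The first term of the minimum then forces $(2+a_j)r_j\ge\nu+2\gamma$, so $x$ lies in a set of type 1. If $|x|>\lambda_j$, the second term places $x$ in a set of type 2 or 3.

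Each of these sets contains $\hat x$ with $\mathbb Q$-probability tending to zero. For type 1 this is Lemma 7.2(I). For a non-empty annulus, take $h_-=\lambda_j$ in Lemma 7.2(II). Then $\xi/h_-=n^{-\gamma/d}$ and
$$\alpha=n^\nu t^2\xi^dn^{-\gamma(D-d)/d}\le n^{-1}.$$
For type 2, $p^2t^2n^\nu h_+^d\le n^{-4\gamma}$, so (a) holds. For type 3, $\alpha t^2n^\nu h_+^d\le t^2$, so (b) holds. There are at most $3m$ sets, and this contradicts (7.5). ∎

*Proof of Theorem 6.1 (necessity).* Suppose (6.1) fails for $g_0,g_1$ and a method meets both robustly. Decrease $r_0$ and $r_1$ slightly, so that (6.1) still fails and both guarantees are met strictly in the robust sense. Put $t_0=n^{-r_0}$, $t_1=n^{-r_1}$ and $t=t_0+t_1$.

Fix $x'\in\mathbb R^d$ with $|x'|=5\varepsilon+5$. Let $\mu$ place mass $t_0^{s_0}/2$ uniformly on $B_{\varepsilon+1}(0)$ and the rest uniformly on $B_{\varepsilon+1}(x')$. Define
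$$f_0(x)=\tfrac12+t_0\min\{1,(2-|x|/\varepsilon)_+\},\qquad f_1=f_0-\varphi_{0,t,\beta_1}.$$
These functions are $\beta_0$-Hölder and $\beta_1$-Hölder respectively, with constants independent of $n$.

The function $f_0^\varepsilon$ attains its maximum $1/2+t_0$ at $0$ and equals $1/2$ outside $B_\varepsilon(0)$. Assumption 6.1 holds with exponent $s_0$ and a fixed $L$: use $0$ at levels below $t_0$, and $x'$ otherwise. Hence $\mathbb P_{f_0}(|\hat x|\le\varepsilon)\to1$.

The function $f_1^\varepsilon$ is at most $1/2-t_1$ on $B_\varepsilon(0)$ and attains its maximum $1/2$ at $x'$. So Assumption 6.1 holds with exponent $s_1$, and $\mathbb P_{f_1}(|\hat x|\le\varepsilon)\to0$. However,
$$n\int(f_0-f_1)^2d\mu=O\big(n^{1-s_0r_0}t^{2+a_1}\big)\to0,$$
so these two limits contradict (7.2). ∎

## 8. Discussion

In the non-compact setting, estimating the maximum, locating it and locating it robustly can all be done with exponent $r^*$ when the smoothness is known. The three problems separate when it is unknown. The value can be estimated adaptively with high probability [17]. A near maximal point can be found adaptively in expectation, but confidence has the polynomial price given by Theorems 4.3 and 5.1. A robust maximiser cannot be found adaptively at the minimax rate.

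Our characterisations concern exponents, and assume $\beta\le1$. The necessity part of Theorem 5.1 uses a large ambient dimension. In a fixed $\mathbb R^D$, Theorem 4.3 settles the case of adaptive methods, but the full set of attainable collections remains to be determined. The lower bounds use Bernoulli responses, so they leave open whether a known noise distribution allows better trade-offs.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* If $h_k\le1$, the number of sample points in $B_{h_k}(x)$ is binomial with mean at least $8(k\vee\ell)$. By the multiplicative Chernoff bound, it falls below half its mean with probability at most $e^{-\ell}$. Take a union bound over $k$.

When the ball contains $k$ sample points, $X_i$ lies in it, so $\rho_k(i)\le2h_k$. Every point indexed by $S_k(i)$ is then within $3h_k$ of $x$. Assumption 2.2 gives the bound on $\bar R_k(i)$. ∎

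*Proof of Lemma 3.2.* If $16(2\Delta)^a>1$, take $k=n$. The left side is at most 4, which is at most $C\Delta$.

Otherwise, choose $x$ with $R(x)+t\le2\Delta$, where $t=(\ell/(n\omega(x)))^{1/(2+a)}$. Apply Lemma 3.1 with $w=\omega(x)$ and $k=\lceil\ell/t^2\rceil$. Then $h_k^d=8k/(nw)\le16t^a\le1$, which also shows that $k\le n$. We have $e_k\le\sqrt2\,t$ and $h_k^\beta\le16^{1/a}t$, and the claim follows. ∎

## Appendix B. Proof of Corollary 5.2

Let $\zeta>0$. Define $g_0$ by $\beta_0=1$, $r_0=r_0^*=(m+2)\zeta$ and $\kappa_0=0$. For $1\le j\le m$, define $g_j$ by
$$a_j=(2+d)(m+2)-2(j-1),\qquad r_j=\zeta,\qquad r_j^*=(m+1)\zeta,$$
with $\kappa_j=(j-\frac12)\zeta$ for $j<m$ and $\kappa_m=1$. Each $a_j$ exceeds $d$. For small $\zeta$, the exponents $s_0,\dots,s_m$ determined by these equations are non-negative.

Condition (i) holds, and condition (ii) is vacuous except at $g_0$. There $1-s_0r_0=(2+d)(m+2)\zeta$. So $g_j$ satisfies (S) exactly when $j\ge2$ and $u\le(j-1)\zeta$. It satisfies (A) exactly when $j<m$ and $u\ge(j+\frac12)\zeta$.

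For the whole set, $g_1$ forces $u\ge\frac32\zeta$. By induction, $g_j$ forces $u\ge(j+\frac12)\zeta$ for each $j<m$. Then $g_m$ satisfies neither condition, so the set is unattainable.

If $g_j$ is removed for some $j\ge1$, take $u=j\zeta$. The guarantees $g_1,\dots,g_{j-1}$ satisfy (A), and $g_{j+1},\dots,g_m$ satisfy (S). If $g_0$ is removed, condition (ii) is vacuous. By Theorem 5.1, every proper subset is attainable. ∎
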